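\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Poisson}{Poisson}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Fb}{\overline F}
\newcommand{\cE}{\mathcal E}

\title{Necessary and sufficient conditions for power laws in Poisson factor models with completely random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number and the degrees of the active communities in the Poisson factorization model of Ayed and Caron, assuming only that the model is well defined. For every growth index other than one, we give a necessary and sufficient condition for the number of communities to vary regularly while the proportion of communities of each degree converges, and we obtain the exact rate and constant. No moment of the affiliations is required. We also prove a dichotomy: if the proportions converge, then either their limit is a Sibuya law or the number of communities is regularly varying with index one. The second alternative cannot be removed. At index one, every mixture of zero-truncated Poisson laws occurs as a limit, whereas affiliations with a finite mean only produce Sibuya limits.
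\end{abstract}

\section{Introduction}

Poisson factorization explains the interactions among $n$ individuals by latent communities, which are allowed to overlap. In the nonparametric version of the model \citep{Zhou2015,Ayed2019}, the number of interactions from $i$ to $j$ is
\begin{equation}\label{eq:model}
A_{ij}=\sum_{k\ge1}Z_{ijk},\qquad Z_{ijk}\sim\Poisson(r_kv_{ik}v_{jk}),\qquad 1\le i,j\le n.
\end{equation}
The community weights $(r_k)$ are the jumps of a completely random measure with L\'evy measure $\rho$, and the affiliations $v_{ik}$ are independent with common law $F$. Two basic summaries of this prior are the number $K_n$ of communities responsible for at least one interaction, and the number $K_{n,j}$ responsible for exactly $j$ interactions.

\citet[Propositions 3.2 and 3.3]{Ayed2019} obtained their asymptotics under two hypotheses: $F$ has a finite second moment, and $\rho([x,\infty))\sim x^{-\sigma}\ell(1/x)$ as $x\to0$, with $0\le\sigma<1$ and $\ell$ slowly varying. For $\sigma>0$, with $m$ the mean of $F$, they proved that almost surely
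\begin{equation}\label{eq:AC}
K_n\sim\Gamma(1-\sigma)m^{2\sigma}n^{2\sigma}\ell(n^2),\qquad
\frac{K_{n,j}}{K_n}\to\frac{\sigma\Gamma(j-\sigma)}{\Gamma(1-\sigma)j!}.
\end{equation}
The limit on the right is the Sibuya law. The moment hypothesis excludes heavy-tailed affiliations, under which a few members may account for most of the activity of a community. It also ties the growth index $2\sigma$ to the exponent of the degree distribution. Moreover, \eqref{eq:AC} does not tell us which priors lead to power laws, or whether other limits are possible.

In this paper we remove both hypotheses and answer these questions as follows.
\begin{enumerate}
\item For each $\gamma\ne1$, we characterize the pairs $(\rho,F)$ for which $K_n$ varies regularly with index $\gamma$ and the proportions $K_{n,j}/K_n$ converge, and we give an explicit equivalent of $K_n$ (Proposition~\ref{prop:main}). The index $\gamma$ can be larger than $2\sigma$.
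\item For arbitrary $(\rho,F)$, a limit of the proportions must be a Sibuya law, possibly degenerate, unless $K_n$ varies regularly with index one (Proposition~\ref{prop:dichotomy}).
\item If $F$ has a finite mean, only Sibuya limits occur (Proposition~\ref{prop:mean}). Under any weaker moment condition, the possible limits are exactly the mixtures of zero-truncated Poisson laws (Proposition~\ref{prop:all}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and reviews earlier work. Section~\ref{sec:properties} states the results and applies them to the generalized gamma process. Section~\ref{sec:discussion} discusses what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Statistical model}\label{sec:model}

\subsection{General construction}

Let $(r_k)$ be a Poisson process on $(0,\infty)$ with nonzero $\sigma$-finite mean measure $\rho$. Independently, let the $v_{ik}$ be iid with law $F\ne\delta_0$ on $[0,\infty)$. Given these variables, the $Z_{ijk}$ in \eqref{eq:model} are independent. Let $V,V_1,V_2,\ldots$ be iid with law $F$, and put $S_n=V_1+\dots+V_n$, $m=\E V\in(0,\infty]$, $\Fb(x)=\PP(V>x)$ and $\overline\rho(x)=\rho([x,\infty))$. The two ingredients of the model enter through their Laplace exponents
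\[
\psi(t)=\int_0^\infty(1-e^{-rt})\rho(dr),\qquad \phi(s)=-\log\E e^{-sV}.
\]
Our only standing assumption is
\begin{equation}\label{eq:A}
\E\psi(V^2)<\infty.\tag{A}
\end{equation}
By Proposition~\ref{prop:lln} below, it holds if and only if the counts $A_{ij}$ are almost surely finite. Define
\[
a(t)=\inf\{x>0:\ t\phi(1/x)\le1\},\qquad a_n=a(n),\qquad R(x)=\E[\psi(V^2);V>x].
\]
The number $a_n$ measures the typical total affiliation $S_n$ of a community. If $m<\infty$, then $a(t)\sim mt$. The function $R$ accounts for exceptionally large affiliations, and tends to zero at infinity.

\subsection{Specific model}

Our examples use the generalized gamma process (GGP),
\[
\rho(dr)=\frac{\kappa}{\Gamma(1-\sigma)}r^{-1-\sigma}e^{-\tau r}dr,\qquad \kappa,\tau>0,\quad 0\le\sigma<1.
\]
Here $\psi(t)=\frac\kappa\sigma((t+\tau)^\sigma-\tau^\sigma)$ if $\sigma>0$, and $\psi(t)=\kappa\log(1+t/\tau)$ for the gamma process $\sigma=0$. We combine it with affiliations of Pareto type,
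\begin{equation}\label{eq:pareto}
\Fb(x)\sim cx^{-\xi},\qquad c,\xi>0.
\end{equation}
Assumption \eqref{eq:A} then reads $\xi>2\sigma$, while a finite second moment requires $\xi>2$.

\subsection{Related work}

The closest result is \eqref{eq:AC}. We know of no extension of it to heavy-tailed affiliations, and of no converse for this model.

When $F$ is a point mass, the means of $K_n$ and $K_{n,j}$ have the same form as in the Poissonized infinite occupancy scheme of \citet{Karlin1967}. The link between regular variation and the Sibuya law, also called the Karlin--Rouault law, is classical in that scheme, as are its Tauberian converses; see \citet{Gnedin2007}. \citet{Barbour2009} show that regular variation is needed for the joint convergence of the standardized small counts. More general mixed Poisson limits are familiar when the box probabilities are allowed to change with the sample size \citep{Khmaladze1988}. In Proposition~\ref{prop:all}, by contrast, $\rho$ and $F$ are fixed. For exchangeable partitions, \citet{Schweinsberg2010} deduces the Sibuya limit from regular growth of the number of blocks, and gives a counterexample to a related statement at nearly linear growth. His exceptional case is the endpoint $\sigma=1$, which corresponds to $\gamma=2$ here, and is different from our exceptional case $\gamma=1$.

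The model is an instance of the compound random measures of \citet{Griffin2017}. \citet{Riva2017} study how regular variation passes from the directing measure to the marginals, and the short proof of Proposition~\ref{prop:dichotomy}(a) uses the same splitting as theirs. Approximations, up to constant factors, of expectations of functions of independent sums go back to \citet{Klass1981}. The truncation in Lemma~\ref{lem:trunc} is of that type.

The difficulty specific to our converses is that $S_n$ may have no scaling limit. Increasing $n$ is then not equivalent to dilating the argument of $\psi$, which is the property behind the classical proofs.

\section{Asymptotic Properties}\label{sec:properties}

As in \citet{Ayed2019}, we distinguish two ways of letting $n$ grow. In the \emph{constrained setting}, the variables $Z_{ijk}$ do not depend on $n$. In the \emph{unconstrained setting}, they have the law \eqref{eq:model} for each $n$ and are coupled arbitrarily as $n$ varies. Statements apply to both settings unless we say otherwise.

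We write $U\in\RV_\gamma$ if $U(\lambda t)/U(t)\to\lambda^\gamma$ as $t\to\infty$ for all $\lambda>0$. A sequence $U(n)$ is identified with the function $U(\lceil t\rceil)$. For $0\le\sigma<1$, the condition $\overline\rho(x)\sim x^{-\sigma}\ell(1/x)$ is equivalent to $\psi(t)\sim\Gamma(1-\sigma)t^\sigma\ell(t)$, by Lemma~\ref{lem:classical}. We state conditions in terms of $\psi$, which lets us include $\sigma=1$.

\subsection{General model}

The degree of community $k$ is $\sum_{1\le i,j\le n}Z_{ijk}$. Thus $K_{n,j}$ counts the communities of degree $j$, and $K_n=\sum_{j\ge1}K_{n,j}$. The first proposition reduces the problem to the means. It is a routine extension of arguments of \citet{Ayed2019}.

\begin{proposition}\label{prop:lln}
The variables $K_n$ and $K_{n,j}$ are Poisson, with means
\[
\Psi(n)=\E\psi(S_n^2),\qquad \Psi_j(n)=\E\int\frac{(rS_n^2)^j}{j!}e^{-rS_n^2}\rho(dr),
\]
and $\Psi(n)<\infty$ if and only if \eqref{eq:A} holds. In that case $\Psi(n)$ increases to the total mass of $\rho$. If this mass is infinite, then for every $j\geq1$
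\[
\frac{K_n}{\Psi(n)}\to1,\qquad\frac{K_{n,j}}{K_n}-\frac{\Psi_j(n)}{\Psi(n)}\to0
\]
in probability. The convergence is almost sure in the constrained setting, and also in the unconstrained setting if $\Psi(n)/\log n\to\infty$.
\end{proposition}

We say that \emph{the proportions converge to $p=(p_j)_{j\ge1}$} if $\Psi_j(n)/\Psi(n)\to p_j$ for every $j$. The limit may have total mass less than one. When $\rho$ is infinite, Proposition~\ref{prop:lln} turns each asymptotic statement below into one about $K_n$ and $K_{n,j}/K_n$. For $0\le\sigma\le1$, the Sibuya law $p^\sigma$ is defined by
\[
p^\sigma_j=(-1)^{j-1}\binom\sigma j,\qquad j\ge1.
\]
For $0<\sigma<1$ this is the limit in \eqref{eq:AC}. The degenerate cases are $p^0=(0,0,\ldots)$ and $p^1=(1,0,0,\ldots)$.

\begin{proposition}[Characterization]\label{prop:main}
Assume \eqref{eq:A}. For $\gamma\ge0$, consider the following conditions.
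\begin{enumerate}
\item[(i)] $\Psi\in\RV_\gamma$ and the proportions converge.
\item[(ii)] $\psi\in\RV_\sigma$ for some $\sigma\in[0,1]$, and $t\mapsto\psi(a(t)^2)$ belongs to $\RV_\gamma$.
\end{enumerate}
If $\gamma\ne1$, then (i) and (ii) are equivalent. If $\gamma=1$, then (ii) implies (i). Under (ii), the limit of the proportions is $p^\sigma$, we have $2\sigma\le\gamma$, and
\begin{equation}\label{eq:main}
\Psi(n)\sim
\begin{cases}
\dfrac{\Gamma(1-\gamma)}{\Gamma(1-2\sigma)}\,\psi(a_n^2)&\text{if }\gamma<1,\\[3mm]
\psi(a_n^2)+nR(a_n)&\text{if }\gamma=1,\\[1mm]
\psi(m^2n^2)&\text{if }\gamma>1.
\end{cases}
\end{equation}
In the last case, necessarily $m<\infty$ and $\gamma=2\sigma$.
\end{proposition}

When $\sigma>0$, composition and inversion of regularly varying functions show that the second half of (ii) means that $\phi$ varies regularly at zero with index $2\sigma/\gamma$. In particular, for $0<2\sigma<\gamma<1$, Lemma~\ref{lem:classical} gives
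\[
\Psi\in\RV_\gamma\text{ and the proportions converge to }p^\sigma
\quad\Longleftrightarrow\quad
\overline\rho(1/\cdot)\in\RV_\sigma\text{ and }\Fb\in\RV_{-2\sigma/\gamma}.
\]
So the community counts determine the tail indices of both the weights and the affiliations.

We now turn to the proportions alone, without assuming that $\Psi$ varies regularly.

\begin{proposition}[Dichotomy]\label{prop:dichotomy}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] If $\psi\in\RV_\sigma$, then the proportions converge to $p^\sigma$, whatever $F$ is.
\item[(b)] If the proportions converge to $p$, then $p=p^\sigma$ for some $\sigma\in[0,1]$, or else $\Psi\in\RV_1$.
\item[(c)] Suppose that $\limsup_n\Psi(2n)/\Psi(n)<2$ or $\liminf_n\Psi(2n)/\Psi(n)>2$. Then the proportions converge to a nonzero limit if and only if $\psi\in\RV_\sigma$ for some $\sigma>0$.
\end{enumerate}
\end{proposition}

With a finite mean, $\Psi(n)$ has an explicit equivalent for every L\'evy measure, regularly varying or not.

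\begin{proposition}[Finite mean]\label{prop:mean}
Assume \eqref{eq:A} and $m<\infty$.
\begin{enumerate}
\item[(a)] We have $\Psi(n)\sim\psi(m^2n^2)+nR(a_n)$. The second term is negligible if $\E V^2<\infty$, or if $\psi\in\RV_\sigma$ with $\sigma\ne1/2$.
\item[(b)] If the proportions converge, their limit is $p^\sigma$ for some $\sigma\in[0,1]$. If in addition $\sigma\ne1/2$ or $\E V^2<\infty$, then $\psi\in\RV_\sigma$.
\end{enumerate}
\end{proposition}

If $m=\infty$, then $a_n/n\to\infty$, and $\Psi(n)\ge\psi(a_n^2)/32$ by Lemma~\ref{lem:trunc}. Hence, for $\psi\in\RV_\sigma$ with $\sigma\notin\{0,1/2\}$, the order of growth in \eqref{eq:AC} is correct if and only if $m<\infty$. For $\sigma>1/2$, this condition already follows from \eqref{eq:A}.

At $\sigma=1/2$ a finite mean is not enough. Take $\psi\in\RV_{1/2}$ such that $\psi(t)/\sqrt t$ has lower limit $0$ and upper limit $\infty$. For $k\ge1$, choose increasing integers $n_k$ with $\psi(n_k^2)\le4^{-k}n_k$, and increasing $x_k\ge n_k$ with $\psi(x_k^2)\ge x_k$. Let $F$ give mass $q_k=2^{-k}/\psi(x_k^2)$ to $x_k$ and the remaining mass to $0$. Then $m\le1$ and \eqref{eq:A} holds. Since $n_kq_k\le1$, the point $x_k$ appears among $V_1,\ldots,V_{n_k}$ with probability at least $n_kq_k/2$. Therefore $\Psi(n_k)\ge2^{k-1}\psi(n_k^2)$.

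The last proposition describes all possible limits. For a probability measure $Q$ on $[0,\infty]$, let
\[
p_j(Q)=\int_{[0,\infty]}\frac{x^j}{j!\,(e^x-1)}\,Q(dx),\qquad j\ge1,
\]
where the integrand is extended by continuity to $0$ and $\infty$.

\begin{proposition}[All limits occur at index one]\label{prop:all}
Under \eqref{eq:A}, every limit of the proportions is of the form $p(Q)$. Conversely, let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(x)=o(x)$ as $x\to\infty$. There is a law $F$ with $\E\omega(V)<\infty$ that has the following property. For every $Q$, there is a L\'evy measure $\rho$ satisfying \eqref{eq:A} for which $\Psi\in\RV_1$ and the proportions converge to $p(Q)$.
\end{proposition}

For example, $Q=\delta_1$ gives a zero-truncated Poisson limit, which has a light tail. Thus the implication (i)$\Rightarrow$(ii) in Proposition~\ref{prop:main} is false for $\gamma=1$, the second alternative in Proposition~\ref{prop:dichotomy}(b) is needed, and the moment condition in Proposition~\ref{prop:mean}(b) cannot be weakened.

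\subsection{Specific case of the GGP}

Under \eqref{eq:pareto}, Lemma~\ref{lem:classical} shows that $a_n$ is equivalent to $mn$, $cn\log n$ or $(c\Gamma(1-\xi)n)^{1/\xi}$, according as $\xi>1$, $\xi=1$ or $\xi<1$. For $\sigma>0$ and every admissible $\xi>2\sigma$, we obtain almost surely
\[
K_n\sim\frac\kappa\sigma\times
\begin{cases}
(mn)^{2\sigma}&\text{if }\xi>1,\\
(cn\log n)^{2\sigma}&\text{if }\xi=1,\\[1mm]
\dfrac{\Gamma(1-2\sigma/\xi)}{\Gamma(1-2\sigma)}\,\big(c\Gamma(1-\xi)n\big)^{2\sigma/\xi}&\text{if }\xi<1,
\end{cases}
\]
and $K_{n,j}/K_n\to p_j^\sigma$ in all three cases. For fixed $\sigma<1/2$, the parameter $\xi$ moves the growth index over the whole interval $[2\sigma,1)$ and leaves the degree distribution unchanged.

For the gamma process, $K_n\sim2\kappa\log n/\min(1,\xi)$ almost surely in the constrained setting. Heavier tails produce polynomial growth even with this process. If $\Fb(x)\sim(\log x)^{-1/\gamma}$ with $0<\gamma<1$, then $\log a_n\sim n^\gamma$, and $K_n\sim2\kappa\Gamma(1-\gamma)n^\gamma$ almost surely.

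\section{Discussion}\label{sec:discussion}

Below linear growth, heavy-tailed affiliations allow the growth index and the degree exponent to be set separately, subject to $\gamma\ge2\sigma$. Above linear growth, the relation $\gamma=2\sigma$ is forced. In neither regime can the shape of the limiting degree distribution be changed. A different shape requires both growth of index one and affiliations of infinite mean.

Two questions at the critical index are not settled here. We have found all the limits that occur at $\gamma=1$, but not all the pairs $(\rho,F)$ that lead to a given limit. We have also not determined whether convergence to $p^{1/2}$ forces $\psi\in\RV_{1/2}$ when $F$ has finite mean and infinite variance.

\appendix

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a finite constant that may change from line to line, and $\cE$ is a standard exponential variable independent of everything else. For $u>0$ and $x>0$, put
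\[
g(x)=\psi(x^2),\qquad N(x)=\overline\rho(x^{-2}),\qquad \Psi(n,u)=\E\psi(uS_n^2),\qquad h_n(u)=\frac{\Psi(n,u)}{\Psi(n)},
\]
with $g(0)=N(0)=0$. The function $\psi(u\,\cdot)$ is the Laplace exponent of a dilation of $\rho$, so general results about $\Psi(n)$ apply to $\Psi(n,u)$ as well.

Since $\psi$ is concave and increasing, with $\psi(0)=0$, it is subadditive and $\psi(ut)\le\max(1,u)\psi(t)$. In particular $\psi(t')\sim\psi(t)$ whenever $t'\sim t$. Also $\sqrt{g(x)}/x$ is nonincreasing, so $\sqrt g$ is subadditive. We have $N\le2g$, because $1-e^{-1}>1/2$. Splitting $S_{ln}$ into $l$ blocks and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:blocks}
\Psi(ln,u)\le l\,\Psi(n,lu)\le l^2\Psi(n,u),\qquad l=1,2,\ldots
\end{equation}
The function $\phi$ is continuous, concave and strictly increasing, with $\phi(0)=0$. Hence $a$ is continuous, nondecreasing and unbounded, and for $x>0$ and $\lambda\ge1$,
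\begin{equation}\label{eq:a}
a(t)\le x\iff t\phi(1/x)\le1,\qquad a\big(1/\phi(1/x)\big)=x,\qquad a(\lambda t)\ge\lambda a(t).
\end{equation}

\subsection{Technical Lemmas}

We use the basic theory of regular variation freely: the characterization theorem, Potter's bounds, composition and inversion \citep[Sections 1.4 and 1.5]{BGT}. We also use the following uniqueness property, a consequence of the Weierstrass approximation theorem. If $e^{-y}b(y)$ is integrable on $(0,\infty)$ and $\int_0^\infty e^{-ly}b(y)dy=0$ for all integers $l\ge1$, then $b=0$ almost everywhere.

\begin{lemma}[{\citealp[Theorems 1.7.1$'$ and 1.7.2b, Corollary 8.1.7]{BGT}}]\label{lem:classical}
\leavevmode
\begin{enumerate}
\item[(a)] Let $W\ge0$ be nondecreasing on $(0,\infty)$, and let $U\in\RV_\gamma$ with $0\le\gamma<1$. Then, as $t\to\infty$, $W(t)\sim U(t)$ if and only if $\E W(t/\cE)\sim\Gamma(1-\gamma)U(t)$. This applies in particular to $W(t)=\overline\rho(1/t)$, for which $\E W(t/\cE)=\psi(t)$.
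\item[(b)] Let $\ell$ be slowly varying and $0\le\xi\le1$. As $x\to\infty$, the relation $\phi(1/x)\sim x^{-\xi}\ell(x)$ is equivalent to $\Fb(x)\sim x^{-\xi}\ell(x)/\Gamma(1-\xi)$ if $\xi<1$, and to $\int_0^x\Fb(v)dv\sim\ell(x)$ if $\xi=1$.
\end{enumerate}
\end{lemma}

For a probability measure $Q$ on $[0,\infty]$ and $u>0$, define
\[
h_Q(u)=\int_{[0,\infty]}\frac{1-e^{-ux}}{1-e^{-x}}\,Q(dx),
\]
where the integrand equals $u$ at $x=0$ and $1$ at $x=\infty$. This function is positive, nondecreasing and concave, $h_Q(u)/u$ is nonincreasing, and $h_Q(1)=1$.

\begin{lemma}\label{lem:h}
The proportions converge if and only if $h_n$ converges pointwise on $(0,\infty)$. Every limit of the proportions is of the form $p(Q)$, and they converge to $p(Q)$ if and only if $h_n\to h_Q$. They converge to $p^\sigma$ if and only if $h_n(u)\to u^\sigma$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $Q_n$ be the law of $rS_n^2$ under the probability measure $\Psi(n)^{-1}(1-e^{-rS_n^2})\rho(dr)d\PP$. Then $\Psi_j(n)/\Psi(n)=p_j(Q_n)$ and $h_n=h_{Q_n}$. Both $p_j(Q)$ and $h_Q(u)$ are weakly continuous in $Q$, and the set of probability measures on $[0,\infty]$ is compact. Summing the exponential series gives
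\[
1-h_Q(u)=\sum_{j\ge1}p_j(Q)(1-u)^j,\qquad 0<u\le1.
\]
As $h_Q$ is analytic on $(0,\infty)$, the objects $h_Q$ and $p(Q)$ determine each other. The claims follow by taking subsequential limits of $Q_n$ and, for the last one, using the binomial series.
\end{proof}

\begin{lemma}\label{lem:trunc}
For all $n$ we have $g(a_n)\le32\Psi(n)$, and if $a_n>0$ then $\Psi(n)\le12g(a_n)+6nR(a_n)$. Moreover:
\begin{enumerate}
\item[(a)] If $g(x)\phi(1/x)=o(R(x))$ as $x\to\infty$, then $\Psi(n)\sim nR(a_n)$ and $\Psi\in\RV_1$.
\item[(b)] If $\phi$ varies regularly at zero with index one, then $n\Fb(a_n)\to0$ and $\Psi(n)\sim g(a_n)+nR(a_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a_n>0$, then $1-e^{-1}=\E(1-e^{-S_n/a_n})\le\frac12+\PP(S_n\ge a_n/2)$. This probability is therefore at least $1/8$. As $g(a_n/2)\ge g(a_n)/4$, the first inequality follows.

For $x>0$ we have
\begin{equation}\label{eq:min}
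\Fb(x)\le\E\min(1,V/x)\le2\E(1-e^{-V/x})\le2\phi(1/x).
\end{equation}
Fix $x\ge a_n$ with $x>0$. Write $S_n=S'+S''$, where $S''$ is the sum of the $V_i$ that exceed $x$, and let $J$ be their number. By \eqref{eq:min}, $\E S'\le2x$ and $\mathrm{Var}(S')\le2x^2$. Jensen's inequality gives $\E g(S')\le\psi(6x^2)\le6g(x)$. Subadditivity of $\sqrt g$ and the Cauchy--Schwarz inequality give $g(S'')\le J\sum_{i\le n}g(V_i)\mathbf 1_{V_i>x}$, with equality when $J=1$. Hence
\begin{equation}\label{eq:big}
(1-n\Fb(x))\,nR(x)\le\E g(S'')\le(1+n\Fb(x))\,nR(x).
\end{equation}
By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\sqrt{\E g(S'')}\le\sqrt{\Psi(n)}\le\sqrt{\E g(S'')}+\sqrt{6g(x)}.
\end{equation}
Taking $x=a_n$, for which $n\Fb(x)\le2$, proves the upper bound on $\Psi(n)$.

(a) The hypothesis says that $g(a(t))=o(tR(a(t)))$. For fixed $L>1$, \eqref{eq:min} gives
\begin{equation}\label{eq:Rdiff}
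0\le R(a(t))-R(a(Lt))\le g(a(Lt))\Fb(a(t))\le 2g(a(Lt))/t
\end{equation}
for large $t$. The right side is $o(R(a(Lt)))$, so $R\circ a$ is slowly varying. Now take $x=a(Ln)$ in \eqref{eq:big} and \eqref{eq:mink}. Then $n\Fb(x)\le2/L$, $R(x)\sim R(a_n)$ and $g(x)=o(nR(x))$. All limit points of $\Psi(n)/(nR(a_n))$ thus lie in $[1-2/L,1+2/L]$. Let $L\to\infty$.

(b) Take $x=a_n$. For every $s>0$ we have $n\phi(s/a_n)\to s$. So $S_n/a_n\to1$ in probability, and
\[
n\E(1-e^{-V/a_n})^2=2n\E(1-e^{-V/a_n})-n\E(1-e^{-2V/a_n})\to0.
\]
It follows that $n\Fb(a_n)\to0$ and $\mathrm{Var}(S')=o(a_n^2)$. Thus $\PP(J\ge1)\to0$, and $S'/a_n\to1$ first in probability and then in $L^2$. The ratio $g(S')/g(a_n)$ lies between $1$ and $(S'/a_n)^2$, so it tends to $1$ in $L^1$. Consequently
\[
\E[g(S_n);J=0]\sim g(a_n),\qquad \E[g(S');J\ge1]=o(g(a_n)).
\]
Minkowski's inequality on the event $\{J\ge1\}$ gives $\E[g(S_n);J\ge1]^{1/2}=(\E g(S''))^{1/2}+o(g(a_n)^{1/2})$. Finally $\E g(S'')=(1+o(1))nR(a_n)$ by \eqref{eq:big}.
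\end{proof}

The next two lemmas treat growth that is faster, and slower, than linear.

\begin{lemma}\label{lem:super}
Suppose that $\Psi(n)\ge n^\theta$ for some $\theta>1$ and all large $n$. Then $m<\infty$, and $\Psi(n,u)\sim\psi(um^2n^2)$ for every $u>0$.
\end{lemma}

\begin{proof}
Since $nR(a_n)=o(n)$, Lemma~\ref{lem:trunc} gives $g(a_n)\ge n^\theta/C$ for large $n$. By \eqref{eq:a} and monotonicity, $g(x)\ge\phi(1/x)^{-\theta}/C$ for large $x$. Put $\mu(x)=\int_0^x\Fb(v)dv$. We have $\phi(1/x)\sim\E(1-e^{-V/x})\le\mu(x)/x$, so Markov's inequality gives, for large $x$,
\[
\Fb(x)\le\Psi(1)/g(x)\le C(\mu(x)/x)^\theta.
\]
As $\mu(x)/x\to0$, this implies $\Fb(x)/\mu(x)=o(1/x)$. Integrating, $\log\mu(x)=o(\log x)$. The display now yields $\Fb(x)\le x^{-\theta+o(1)}$, so $m<\infty$. Then $\phi(s)\sim ms$, and Lemma~\ref{lem:trunc}(b), applied to $\psi(u\,\cdot)$, gives $\Psi(n,u)=(1+o(1))\psi(um^2n^2)+o(n)$. The last term is negligible because $\Psi(n,u)\ge\min(1,u)n^\theta$.
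\end{proof}

Let $T$ be an independent positive stable variable with $\E e^{-sT}=e^{-\sqrt s}$. Its moments are $\E T^\sigma=\Gamma(1-2\sigma)/\Gamma(1-\sigma)$ for $0\le\sigma<1/2$, and are infinite for $\sigma\ge1/2$.

\begin{lemma}\label{lem:sub}
Suppose that $h_n\to h$ pointwise and that, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:subhyp}
g(a(\lambda n))\le C\lambda^\theta\Psi(n)\qquad\text{for all }\lambda\ge1,\ n\ge1.
\end{equation}
Then, for every $\lambda>0$,
\[
\frac{\E N(\lambda a(n/\cE))}{\Psi(n)}\to\E h(\lambda^2T)\in(0,\infty).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:a}, both $S_n/\cE$ and $a(n/\cE)$ have distribution function $x\mapsto e^{-n\phi(1/x)}$ on $(0,\infty)$. Therefore
\begin{equation}\label{eq:identity}
\E\Psi(n,\lambda^2T)=\E\int\big(1-e^{-\lambda\sqrt rS_n}\big)\rho(dr)=\E N(\lambda S_n/\cE)=\E N(\lambda a(n/\cE)).
\end{equation}
Let $\lambda\ge1$. The left side is at least $\PP(T\ge1)\Psi(n,\lambda^2)$. By \eqref{eq:a} and \eqref{eq:subhyp}, the right side is at most
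\[
2\E g(a(\lambda n/\cE))\le C\Psi(n)\E\max(1,\lambda/\cE)^\theta\le C\lambda^\theta\Psi(n).
\]
Thus $h_n(u)\le C\max(1,u)^{\theta/2}$ uniformly in $n$. Since $\E T^{\theta/2}<\infty$, we may divide \eqref{eq:identity} by $\Psi(n)$ and apply dominated convergence, for any $\lambda>0$.
\end{proof}

Without a growth condition, the quantities in \eqref{eq:identity} may be infinite. The following identity replaces it, and holds under \eqref{eq:A} alone. For $\lambda>0$ and $x>0$ let
\[
M_\lambda(n)=\int_0^\infty\Psi(n,\lambda^2/z^2)\,z^2e^{-z}dz,\qquad D(x)=2g(x)-2xg'(x)+x^2g''(x),
\]
and set $D(0)=0$. The integral is finite because $\Psi(n,u)\le\max(1,u)\Psi(n)$.

\begin{lemma}\label{lem:D}
We have $|D(x)|+x|D'(x)|\le Cg(x)$, and $D=D^+-D^-$ with $D^\pm$ nondecreasing and $0\le D^\pm\le Cg$. For all integers $l,n\ge1$ and all $\lambda>0$,
\begin{equation}\label{eq:second}
\frac{M_\lambda(ln)}l-2\frac{M_\lambda((l+1)n)}{l+1}+\frac{M_\lambda((l+2)n)}{l+2}
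=\int_0^\infty D(\lambda a(n/y))\,e^{-ly}(1-e^{-y})^2dy.
\end{equation}
\end{lemma}

\begin{proof}
For $i\ge1$ we have $x^ig^{(i)}(x)=\int P_i(rx^2)e^{-rx^2}\rho(dr)$, where $P_i$ is a polynomial vanishing at $0$. So $x^i|g^{(i)}(x)|\le C_ig(x)$. As $D'(x)=x^2g'''(x)$, the first bound follows. Also $|P_3(z)|e^{-z}\le Cze^{-z/4}$, which gives $|D'(x)|\le C_0\frac d{dx}g(x/2)$ for some $C_0$. Take $D^-(x)=C_0g(x/2)$ and $D^+=D+D^-$.

Put $q(s)=s^2g(\lambda/s)$. Then $q''(s)=D(\lambda/s)$, and $0\le q'(s)\le2sg(\lambda/s)$ because $0\le xg'(x)\le2g(x)$. The substitution $z=sS_n$ on $\{S_n>0\}$ and the formula $\E[S_ne^{-sS_n}]=n\phi'(s)e^{-n\phi(s)}$ give
\[
M_\lambda(n)=\int_0^\infty q(s)\E[S_n^3e^{-sS_n}]ds=\int_0^\infty q(s)\big(n\phi'e^{-n\phi}\big)''(s)\,ds.
\]
The left side of \eqref{eq:second} is therefore $\int_0^\infty qf''ds$, where $f=n\phi'e^{-ln\phi}(1-e^{-n\phi})^2$.

We integrate by parts twice, with $l,n,\lambda$ fixed. The boundary term satisfies
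\[
|qf'-q'f|\le2g(\lambda/s)\big(s|f|+s^2|f'|\big).
\]
The function $f$ is a linear combination of three functions of the form $\E[S_ie^{-sS_i}]$, so $s|f|+s^2|f'|$ is bounded. As $g(\lambda/s)\to0$ when $s\to\infty$, the boundary term vanishes at infinity. Near zero we use $s\phi'\le\phi$ and
\[
s^2|\phi''|\le e^{\phi}\,\E[(sV)^2e^{-sV}]\le2(e^\phi-1).
\]
These give $s|f|+s^2|f'|=O(\phi^3)$. On the other hand, \eqref{eq:a}, Lemma~\ref{lem:trunc} and \eqref{eq:blocks} give $g(1/s)\le32\Psi(\lceil1/\phi(s)\rceil)=O(\phi^{-2})$. So the boundary term vanishes at zero too.

We are left with $\int_0^\infty D(\lambda/s)f(s)ds$. Substitute $y=n\phi(s)$, so that $1/s=a(n/y)$. If $\phi$ is bounded, the range $y\ge n\phi(\infty)$ contributes nothing to \eqref{eq:second}, since $a(n/y)=0$ there.
\end{proof}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Proposition \ref{prop:lln}]
Given its weight and affiliations, community $k$ has a Poisson degree with mean $r_k(\sum_{i\le n}v_{ik})^2$. By the marking theorem, the number of communities with degree in any given set of positive integers is Poisson, and the means are as stated. Finiteness follows from $\Psi(1)\le\Psi(n)\le n^2\Psi(1)$. Since $S_n\uparrow\infty$, $\Psi(n)$ increases to $\psi(\infty)$, the total mass of $\rho$.

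Suppose that $\Psi(n)\to\infty$. Fix $j\geq 1$ and let $X_n=\sum_{i\ge j}K_{n,i}$. This is a Poisson variable whose mean $\mu_n\le\Psi(n)$ is nondecreasing in $n$. It suffices to show that $(X_n-\mu_n)/\Psi(n)\to0$. Bernstein's inequality gives
\[
\PP\big(|X_n-\mu_n|>\varepsilon\Psi(n)\big)\le2\exp\Big(-\frac{\varepsilon^2\Psi(n)}{2(1+\varepsilon)}\Big).
\]
This proves convergence in probability, and almost sure convergence if $\Psi(n)/\log n\to\infty$.

In the constrained setting $X_n$ is nondecreasing. If $\mu_n$ is bounded, so is $X_n$ almost surely. Otherwise, consider the first and last elements of each nonempty set $\{n:i^2\le\mu_n<(i+1)^2\}$, $i\ge1$. By Chebyshev's inequality and the Borel--Cantelli lemma, $X_n/\mu_n\to1$ almost surely along these indices. Monotonicity extends this to all $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We first note that, for any $F$,
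\begin{equation}\label{eq:abel}
\psi\in\RV_\sigma\quad\Longrightarrow\quad h_n(u)\to u^\sigma\ \text{ for all }u>0.
\end{equation}
Indeed, given $u$ and $\varepsilon>0$, there are $x_0$ and $C$ such that $|\psi(ux^2)-u^\sigma\psi(x^2)|\le\varepsilon\psi(x^2)+C\mathbf 1_{x\le x_0}$ for all $x\geq 0$. Put $x=S_n$ and take expectations. Since $\PP(S_n\le x_0)\to0$ and $\Psi(n)\ge\Psi(1)>0$, we get \eqref{eq:abel}.

Write $U=g\circ a$. Under (ii), the proportions converge to $p^\sigma$ by \eqref{eq:abel} and Lemma~\ref{lem:h}. Moreover $g(2a(t))\le U(2t)$ by \eqref{eq:a}, so $2\sigma\le\gamma$.

\smallskip\noindent\emph{Case $\gamma<1$.} Fix $\theta\in(\gamma,1)$. Under either condition, $h_n$ has a limit $h$ and \eqref{eq:subhyp} holds. Indeed, Lemma~\ref{lem:trunc} and Potter's bounds give $U(\lambda n)\le32\Psi(\lceil\lambda n\rceil)\le C\lambda^\theta\Psi(n)$ under (i), and $U(\lambda n)\le C\lambda^\theta(1+U(n))\le C\lambda^\theta\Psi(n)$ under (ii). So Lemma~\ref{lem:sub} applies.

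Assume (i). By monotonicity in $t$, the lemma gives $\E N(\lambda a(t/\cE))\sim\Psi(\lceil t\rceil)\E h(\lambda^2T)$ as $t\to\infty$ through real values. By Lemma~\ref{lem:classical}(a),
\[
N(\lambda a(t))\sim\frac{\E h(\lambda^2T)}{\Gamma(1-\gamma)}\,\Psi(\lceil t\rceil),\qquad\lambda>0.
\]
In particular $N\circ a\in\RV_\gamma$. The range of $a$ contains $(0,\infty)$, so $N(\lambda x)/N(x)$ has a finite positive limit as $x\to\infty$, for every $\lambda$. Hence $N\in\RV_{2\sigma}$ for some $\sigma\ge0$. From $N(2a(t))\le N(a(2t))$ we get $2\sigma\le\gamma<1$. Lemma~\ref{lem:classical}(a) now gives $g\sim\Gamma(1-\sigma)N$, and (ii) follows.

Assume (ii). Then $N\circ a\sim U/\Gamma(1-\sigma)$ and $h(u)=u^\sigma$. Lemmas~\ref{lem:sub} and \ref{lem:classical}(a) give
\[
\frac{\Gamma(1-2\sigma)}{\Gamma(1-\sigma)}\Psi(n)\sim\E N(a(n/\cE))\sim\frac{\Gamma(1-\gamma)}{\Gamma(1-\sigma)}U(n).
\]
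This proves \eqref{eq:main} and (i).

\smallskip\noindent\emph{Case $\gamma>1$.} Since $\Psi(n)\ge U(n)/32$, Lemma~\ref{lem:super} applies under either condition. Thus $m<\infty$ and $\Psi(n)\sim\psi(m^2n^2)\sim U(n)$. Each condition therefore implies $\psi\in\RV_{\gamma/2}$, and this in turn implies both conditions. Here $\gamma/2\le1$ by concavity of $\psi$.

\smallskip\noindent\emph{Case $\gamma=1$.} Assume (ii). The function $U\in\RV_1$ is continuous and eventually strictly increasing, and $1/\phi(1/x)=U^{-1}(g(x))$. Hence $\phi$ varies regularly at zero with index $2\sigma\le1$.

If $\sigma=1/2$, Lemma~\ref{lem:trunc}(b) gives \eqref{eq:main} and $t\Fb(a(t))\to0$. For $L>1$, the first two inequalities in \eqref{eq:Rdiff} then give $R(a(t))-R(a(Lt))=o(U(t)/t)$. So $U(t)/t+R(a(t))$ is slowly varying, and $\Psi\in\RV_1$.

If $\sigma<1/2$, Lemma~\ref{lem:classical}(b) gives $t\Fb(a(t))\to1/\Gamma(1-2\sigma)$. For every integer $I\ge1$,
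\[
R(a(t))\ge\sum_{i=0}^{I-1}U(2^it)\big[\Fb(a(2^it))-\Fb(a(2^{i+1}t))\big]\sim\frac{I}{2\Gamma(1-2\sigma)}\,\frac{U(t)}t.
\]
Thus $U(t)/t=o(R(a(t)))$, and Lemma~\ref{lem:trunc}(a) gives \eqref{eq:main} and $\Psi\in\RV_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
Part (a) follows from \eqref{eq:abel} and Lemma~\ref{lem:h}.

\medskip\noindent\textbf{Part (b).} Suppose that $h_n\to h$, where $h$ is not a power function. It suffices to prove that
\begin{equation}\label{eq:goal}
\Psi(ln)/\Psi(n)\to l\qquad\text{for every integer }l\ge1.
\end{equation}
To see why, fix $l$ and put $k=\lfloor n/l\rfloor$. For large $n$, \eqref{eq:goal} gives $1\le\Psi(n+1)/\Psi(n)\le\Psi((l+1)k)/\Psi(lk)\to1+1/l$. Hence $\Psi(n+1)\sim\Psi(n)$. Then $\Psi(\lceil\lambda t\rceil)/\Psi(\lceil t\rceil)\to\lambda$ for integer $\lambda$, hence for rational $\lambda$, and by monotonicity for all $\lambda>0$.

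Take any sequence of integers $n\to\infty$. We show that \eqref{eq:goal} holds along a subsequence.

\smallskip\noindent\emph{Step 1: compactness.} By Lemma~\ref{lem:trunc} and \eqref{eq:blocks},
\begin{equation}\label{eq:dom}
\frac{g(\lambda a(n/y))}{\Psi(n)}\le32\max(1,\lambda^2)\lceil1/y\rceil^2,\qquad\lambda,y>0.
\end{equation}
By \eqref{eq:blocks}, Helly's theorem and a diagonal argument, we may pass to a subsequence with two properties. First, $\Psi(ln)/\Psi(n)\to\Phi(l)\in[1,l^2]$ for all $l$. Second, for every rational $\lambda>0$, the nonincreasing functions $y\mapsto D^\pm(\lambda a(n/y))/\Psi(n)$ converge pointwise to finite limits $b_\lambda^\pm$. Put $b_\lambda=b_\lambda^+-b_\lambda^-$.

Call $y>0$ \emph{good} if all the functions $b_\lambda^\pm$ are continuous at $y$. All but countably many points are good. By monotonicity, the convergence at a good point $y$ remains valid when $y$ is replaced by any sequence $y_n\to y$.

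\smallskip\noindent\emph{Step 2: the limit factorizes.} Define the positive continuous function
\begin{equation}\label{eq:H}
H(\lambda)=\int_0^\infty h(\lambda^2/z^2)z^2e^{-z}dz=\lambda^3\int_0^\infty h(s^{-2})s^2e^{-\lambda s}ds.
\end{equation}
Since $h_n(u)\le\max(1,u)$, dominated convergence gives $M_\lambda(ln)/\Psi(n)\to\Phi(l)H(\lambda)$. Divide \eqref{eq:second} by $\Psi(n)$. By \eqref{eq:dom}, the integrand is bounded by $C_\lambda e^{-y}$. So for rational $\lambda$ and all $l\geq 1$,
\begin{equation}\label{eq:limit}
H(\lambda)\Big[\frac{\Phi(l)}l-2\frac{\Phi(l+1)}{l+1}+\frac{\Phi(l+2)}{l+2}\Big]=\int_0^\infty b_\lambda(y)e^{-ly}(1-e^{-y})^2dy.
\end{equation}
Put $b=b_1/H(1)$. By the uniqueness property, $b_\lambda=H(\lambda)b$ almost everywhere, and then at every good point by continuity. Consequently, if $y$ is good and $y_n\to y$,
\begin{equation}\label{eq:factor}
\frac{D(\lambda a(n/y_n))}{\Psi(n)}\to H(\lambda)b(y)
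\end{equation}
for rational $\lambda$. The left side is locally Lipschitz in $\lambda$, uniformly in $n$, by \eqref{eq:dom} and the bound $x|D'(x)|\le Cg(x)$. So \eqref{eq:factor} holds for every $\lambda>0$.

\smallskip\noindent\emph{Step 3: $b$ vanishes at every good point.} Suppose that $y$ is good and $b(y)\ne0$. Put $x_n=a(n/y)$ and $\phi_n(s)=n\phi(s/x_n)$ for large $n$. The functions $\phi_n$ are concave and satisfy $y\min(1,s)\le\phi_n(s)\le y\max(1,s)$. Along a further subsequence, they converge pointwise on $(0,\infty)$ to a positive concave, hence continuous, function $\phi_\infty$ with $\phi_\infty(1)=y$.

The set $\mathcal C=\{c>0:\phi_\infty(1/c)\text{ is good}\}$ is uncountable. If $\phi_\infty$ is constant, then $\mathcal C=(0,\infty)$. Otherwise the range of $\phi_\infty$ contains an interval, and therefore uncountably many good points.

Fix $c\in\mathcal C$ and let $y_n'=\phi_n(1/c)$. Then $y_n'$ tends to the good point $y'=\phi_\infty(1/c)$, and $a(n/y_n')=cx_n$ by \eqref{eq:a}. We can thus compute the limit of $D(\lambda cx_n)/\Psi(n)$ from \eqref{eq:factor} in two ways, at $y$ and at $y'$. This gives
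\[
H(\lambda c)b(y)=H(\lambda)b(y')\qquad\text{for all }\lambda>0.
\]
So $H(\lambda c)/H(\lambda)$ does not depend on $\lambda$. The set of all $c$ with this property is a closed subgroup of the multiplicative group $(0,\infty)$. Being uncountable, it is the whole group. Hence $H(\lambda)=H(1)\lambda^{2\sigma}$ for some $\sigma$. We have $0\le\sigma\le1$, because $h$ is nondecreasing and $h(u)/u$ is nonincreasing. Uniqueness of the Laplace transform in \eqref{eq:H}, together with $h(1)=1$, now gives $h(u)=u^\sigma$. This is a contradiction.

\smallskip\noindent\emph{Step 4: conclusion.} By Step 3 and \eqref{eq:limit}, $\Phi(l)/l$ is affine in $l$. Since $\Phi(1)=1$ and $\Phi>0$, we have $\Phi(l)=l+\beta l(l-1)$ with $\beta\ge0$. The inequality $\Psi(2ln,u)\le2\Psi(ln,2u)$ from \eqref{eq:blocks} gives
\[
\Phi(2l)h(u)\le2\Phi(l)h(2u).
\]
If $\beta>0$, letting $l\to\infty$ yields $h(2u)\ge2h(u)$ for all $u$. As $h(u)/u$ is nonincreasing, this forces $h(u)=u$, which is excluded. So $\beta=0$, and \eqref{eq:goal} follows.

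\medskip\noindent\textbf{Part (c).} Sufficiency follows from (a). Conversely, suppose that the proportions have a nonzero limit. Since $\Psi\notin\RV_1$, part (b) gives $h_n(u)\to u^\sigma$ with $\sigma>0$.

If $\liminf\Psi(2n)/\Psi(n)>2$, iteration and monotonicity show that Lemma~\ref{lem:super} applies. Then $\psi(um^2n^2)/\psi(m^2n^2)\to u^\sigma$, and so $\psi\in\RV_\sigma$.

If $\limsup\Psi(2n)/\Psi(n)<2$, iteration gives $\Psi(\lceil\lambda n\rceil)\le C\lambda^\theta\Psi(n)$ for $\lambda\ge1$, with some $\theta\in(0,1)$. Thus \eqref{eq:subhyp} holds. Lemma~\ref{lem:sub} gives $\E T^\sigma<\infty$, so $\sigma<1/2$. We also have
\begin{equation}\label{eq:dom2}
N(\lambda a(n/y))\le C_\lambda\max(1,y^{-\theta})\Psi(n).
\end{equation}
Fix $\delta\in(0,1)$ such that $C_1\int_0^\delta y^{-\theta}dy<\E T^\sigma$. Let $x_k\to\infty$ be arbitrary, and put $n_k=\lfloor\delta/\phi(1/x_k)\rfloor$. For large $k$,
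\[
a(n_k/\delta)\le x_k\le a(2n_k/\delta).
\]
Pass to a subsequence along which $\Psi(ln_k)/\Psi(n_k)\to\Phi(l)$ for all $l$, and $N(\lambda a(n_k/y))/\Psi(n_k)\to\nu_\lambda(y)$ for all $y>0$ and rational $\lambda>0$. Lemma~\ref{lem:sub} at $n=ln_k$, with the domination \eqref{eq:dom2}, gives
\[
l\int_0^\infty e^{-ly}\nu_\lambda(y)dy=\Phi(l)\lambda^{2\sigma}\E T^\sigma.
\]
Hence $\nu_\lambda=\lambda^{2\sigma}\nu_1$ almost everywhere. Also $\nu_1(\delta)>0$. Otherwise the nonincreasing function $\nu_1$ would vanish on $[\delta,\infty)$, and the case $l=\lambda=1$ would contradict the choice of $\delta$.

Choose $y<\delta/2$ such that $\nu_\lambda(y)=\lambda^{2\sigma}\nu_1(y)$ for all rational $\lambda$, and put $z_k=a(n_k/y)\ge x_k$. The nondecreasing functions $\lambda\mapsto N(\lambda z_k)/\Psi(n_k)$ converge to $\nu_1(y)\lambda^{2\sigma}$ at all rational $\lambda\ge0$. Since $\sigma>0$, this limit is continuous on $[0,\infty)$, so the convergence is uniform on bounded intervals. Evaluating at $\lambda x_k/z_k$ and at $x_k/z_k$ gives
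\[
N(\lambda x_k)-\lambda^{2\sigma}N(x_k)=o(\Psi(n_k)),\qquad\lambda>0.
\]
As $\liminf N(x_k)/\Psi(n_k)\ge\nu_1(\delta)>0$, we get $N(\lambda x_k)/N(x_k)\to\lambda^{2\sigma}$ along the subsequence. The original sequence was arbitrary, so $N\in\RV_{2\sigma}$. By Lemma~\ref{lem:classical}(a), $\psi\in\RV_\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
(a) Since $\phi(s)\sim ms$ and $a_n\sim mn$, the equivalent follows from Lemma~\ref{lem:trunc}(b). Put $\varepsilon_n=nR(a_n)/g(a_n)$. If $\E V^2<\infty$, the bound $g(v)\le g(a_n)v^2/a_n^2$ for $v\ge a_n$ gives $\varepsilon_n=O(1/n)$. If $\psi\in\RV_\sigma$ with $\sigma>1/2$, then $n/g(a_n)\to0$, so $\varepsilon_n\to0$. If $\sigma<1/2$, Potter's bounds give $g(v)\le Cg(a_n)v/a_n$ for $v\ge a_n$ and large $n$, so $\varepsilon_n\le C\E[V;V>a_n]\to0$.

(b) Let $h_n\to h$. Apply Lemma~\ref{lem:trunc}(b) to $\psi(u\,\cdot)$, whose second term is at most $\max(1,u)nR(a_n)$. This shows that
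\begin{equation}\label{eq:along}
\frac{\psi(ua_n^2)}{\psi(a_n^2)}\to h(u)\quad\text{along every sequence $n\to\infty$ on which }\varepsilon_n\to0.
\end{equation}
Such a sequence exists. This is clear if $\limsup_{x\to\infty} g(x)/x>0$, because $R(a_n)\to0$. Otherwise, there are arbitrarily large $x$ such that $g(v)/v\le g(x)/x$ for all $v\ge x$. For such $x$ let $n=\lceil1/\phi(1/x)\rceil$. Then $a_n\ge x$ and $n\sim x/m$, so $\varepsilon_n\le(n/x)\E[V;V>x]\to0$.

By monotonicity, $\varepsilon_{n'}\le(n'/n)\varepsilon_n$ for $n'\ge n$. We may therefore use \eqref{eq:along} both along this sequence and along its multiples by an integer $l$. As $a_{ln}\sim la_n$, we obtain $h(ul^2)=h(u)h(l^2)$ for all $u>0$. The closed subgroup of those $c$ for which $h(uc)/h(u)$ is independent of $u$ thus contains the squares of all positive rationals. It is then all of $(0,\infty)$, and $h(u)=u^\sigma$ for some $\sigma\in[0,1]$.

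By \eqref{eq:along}, $\psi\in\RV_\sigma$ will follow if $\varepsilon_n\to0$ along all integers. For $\E V^2<\infty$ this was proved in (a). Let $\sigma\ne1/2$. By the monotonicity bound above, it suffices to consider $n$ ranging over the powers of two, and $\liminf\varepsilon_n=0$ along them. We have
\[
\varepsilon_{2n}=\theta_n(\varepsilon_n-\eta_n),\qquad\text{where}\quad\theta_n=\frac{2g(a_n)}{g(a_{2n})},\quad\eta_n=\frac{n(R(a_n)-R(a_{2n}))}{g(a_n)}.
\]
Here $\liminf\theta_n\ge1/2$ and $0\le\eta_n\le2n\Fb(a_n)/\theta_n\to0$. By \eqref{eq:along}, $\theta_n$ is arbitrarily close to $2^{1-2\sigma}$ once $n$ is large enough and $\varepsilon_n$ is small enough. Put $\theta=2^{1/2-\sigma}$, and let $\delta>0$ be sufficiently small.

If $\sigma>1/2$, then for large $n$ the inequality $\varepsilon_n\le\delta$ implies $\varepsilon_{2n}\le\theta\varepsilon_n$, with $\theta<1$. Forward induction gives $\varepsilon_n\to0$.

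If $\sigma<1/2$, then for large $n$ the inequality $\varepsilon_{2n}\le\delta$ implies first $\varepsilon_n\le3\delta$, then $\theta_n\ge\theta>1$, and finally $\varepsilon_n\le\delta/\theta+\eta_n\le\delta$. Backward induction, started from arbitrarily large powers of two with $\varepsilon_n\le\delta$, gives $\limsup\varepsilon_n\le\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
The first assertion is part of Lemma~\ref{lem:h}. For the converse, choose $(x_k)_{k\ge3}$ with $x_3\ge2$, $x_{k+1}\ge2^kx_k$ and $\omega(x_k)\le2^{-k}x_k$. Let $F$ give mass $1/x_k$ to $x_k$ and the remaining mass to $0$. Then $\E\omega(V)<\infty$. For $x_k\le x<x_{k+1}$ we have $\E\min(1,V/x)\le(k-2)/x+2/x_{k+1}\le k/x$, and so
\begin{equation}\label{eq:phik}
\phi(1/x)\le Ck/x.
\end{equation}

Given $Q$, put $w_k=1/(k\log^2k)$ and $L_k=\sqrt{\log k}$. Let $Q^{(k)}$ be the image of $Q$ under $x\mapsto\min(L_k,\max(x,1/L_k))$, and write $h^{(k)}=h_{Q^{(k)}}$. Then $h^{(k)}\to h_Q$ pointwise, and $h^{(k)}(u)\le2L_k\min(1,u)$. Define
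\[
\psi(t)=\sum_{k\ge3}w_kx_k\,h^{(k)}(t/x_k^2).
\]
This is the Laplace exponent of $\rho=\sum_kw_kx_k\rho_k$, where $\rho_k$ is the image of the finite measure $(1-e^{-x})^{-1}Q^{(k)}(dx)$ under $x\mapsto x/x_k^2$.

The $i$th term of $\psi(ux^2)/x$ is at most $2\max(1,u)w_iL_i\min(x_i/x,x/x_i)$. The sequence $w_iL_i$ is decreasing and bounded by one. For fixed $u>0$, as $k\to\infty$, it follows that
\begin{align}
\psi(ux_k^2)/x_k&=w_kh^{(k)}(u)+O(2^{-k})\sim w_kh_Q(u),\label{eq:atom}\\
\psi(ux^2)/x&=O(w_kL_k)\qquad\text{uniformly for }x_k\le x<x_{k+1}.\label{eq:between}
\end{align}
Since $\sum w_k<\infty$, \eqref{eq:atom} proves \eqref{eq:A}. It also gives, for $x_k\le x<x_{k+1}$,
\[
R_u(x):=\E[\psi(uV^2);V>x]\sim h_Q(u)\sum_{i>k}w_i\sim\frac{h_Q(u)}{\log k}.
\]
On the same interval, \eqref{eq:phik} and \eqref{eq:between} give
\[
\psi(ux^2)\phi(1/x)=O(kw_kL_k)=O\big((\log k)^{-3/2}\big)=o(R_u(x)).
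\]
Lemma~\ref{lem:trunc}(a), applied to $\psi(u\,\cdot)$, shows that $\Psi(n,u)\sim nR_u(a_n)$ for every $u>0$, and that $\Psi\in\RV_1$. Hence $h_n(u)\sim R_u(a_n)/R_1(a_n)\to h_Q(u)$. By Lemma~\ref{lem:h}, the proportions converge to $p(Q)$.
\end{proof}

\end{document}
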